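# A Short Proof of the Limit Theorem for the Robust Score Test of Endogenous Spatial Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

I give a short, self-contained proof of the main theorem of Lee (2022), which finds the limiting distributions of the standard and robust Rao's Score (RS) tests for endogenous weights in a spatial dynamic panel data (SDPD) model. The existing proof rests on near-epoch dependence, a uniform law of large numbers, a martingale central limit theorem and Taylor expansions of the score. I use an exact identity for least squares residuals, one variance bound and the characteristic function of a Gaussian quadratic form. The proof also shows that the theorem needs neither Lipschitz weights nor a restriction on $n/T$.

## 1. Introduction

Spatial models describe how outcomes spread between neighbors through a weights matrix (Anselin, 1988). When the weights are built from economic variables, the shocks that move the weights may also move the outcome. Qu and Lee (2015) model this endogeneity with a control function, and Qu, Lee, and Yu (2017) extend the model to dynamic panels. Cheng and Lee (2017) and Bera, Doğan, and Taşpınar (2018) develop tests for it.

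Lee (2022) proposes a score test for the SDPD model with two-way fixed effects. The score is first corrected for incidental parameter bias, as in Bera, Doğan, Taşpınar, and Leiluo (2019). It is then adjusted by the method of Bera and Yoon (1993), since neglected spatial and time lags would otherwise distort the size (Davidson and MacKinnon, 1987; Saikkonen, 1989). The main theorem, Proposition 4 of that paper, gives the chi-square limits under local alternatives.

Lee's derivation expands the score and takes the required limit theorems from Qu, Lee, and Yu (2017). Those theorems hold most of the work. They use a space-time extension of the near-epoch dependence theory of Jenish and Prucha (2012) and a martingale central limit theorem. I know of no other proof.

I replace this whole chain by three observations.

1. Given the variables that generate the weights, the numerator of the score is a linear-quadratic form in a Gaussian vector plus a drift term. An exact identity for the residuals identifies the drift.
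2. At the joint null, the time series of different units are independent, and each row of the weights involves boundedly many units. Averaging over units therefore gives the law of large numbers, with no analysis of dependence over time.
3. The part of the bias correction due to the error variance is exactly a correction for degrees of freedom.

Several ingredients are familiar. The conditioning comes from Qu and Lee (2015), and testing endogeneity through an added residual goes back at least to Hausman (1978). Proposition 1 is a classical Gaussian calculation; Kelejian and Prucha (2001) treat non-Gaussian linear-quadratic forms. Proposition 2 counts dependent pairs in the manner of Hoeffding (1948). Jiang, Wang, Wu, and Xu (2025) give a general limit theory that also starts from independent unit-level inputs. The degrees of freedom $(n-1)(T-1)$ appear in Lee and Yu (2010). The final projection is that of Bera and Yoon (1993), as in Lee (2022). No result of these papers is assumed below.

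Section 2 sets out the model, and Section 3 gives the likelihood and two limit results. Section 4 states the theorem, and Section 5 treats a computational variant of the statistics. Section 6 concludes. All proofs are in the Appendix.

## 2. Model specification

For $t=1,\dots,T$, let
$$Y_{nt}=\lambda_0W_{nt}Y_{nt}+\gamma_0Y_{n,t-1}+\rho_0W_{n,t-1}Y_{n,t-1}+X_{1nt}\beta_0+c_{n10}+\alpha_{t10}1_n+V_{nt},\tag{1}$$
$$Z_{nt}=Z_{n,t-1}\kappa_0+X_{2nt}\Gamma_0+c_{n20}+1_n\alpha_{t20}'+\varepsilon_{nt}.\tag{2}$$
Here $Y_{nt}$ is $n\times1$, $Z_{nt}$ is $n\times p$ and $X_{1nt}$ is $n\times k_1$. The $c$'s and $\alpha$'s are individual and time effects. The $i$th rows of $Z_{nt}$, $\varepsilon_{nt}$ and $V_{nt}$ are $z_{it}'$, $\epsilon_{it}'$ and $v_{it}$.

**Assumption 1.** The units have time-invariant locations in $\mathbb R^d$, with distances $r_{ij}\ge1$ for $i\neq j$.

**Assumption 2.** The vectors $(v_{it},\epsilon_{it}')'$ are iid normal with mean zero and nonsingular covariance.

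Thus $v_{it}=\epsilon_{it}'\delta_0+\xi_{it}$, where $\xi_{it}\sim\mathcal N(0,\sigma_0^2)$ is independent of $\epsilon_{it}\sim\mathcal N(0,\Sigma_0)$. The weights are exogenous when $\delta_0=0$.

**Assumption 3.** Both $n$ and $T$ tend to infinity.

**Assumption 4.** The entries of $X_{1nt}$ and $X_{2nt}$ are nonstochastic and uniformly bounded.

**Assumption 5.** For a fixed $r$ and all $t\geq0$, row $i$ of $W_{nt}=(w_{ij,t})$ is a measurable function of $\{z_{jt}:r_{ij}\le r\}$. Also $w_{ii,t}=0$, $w_{ij,t}=0$ when $r_{ij}>r$, and $\sum_j|w_{ij,t}|\le C_w$.

**Assumption 6.** (i) The spectral radius of $\kappa_0$ is less than one. (ii) The fixed effects are nonstochastic and uniformly bounded. (iii) The initial values $(Y_{n0},Z_{n0})$ are independent of the errors of periods $1,\dots,T$, their entries have uniformly bounded fourth moments, and the rows of $Z_{n0}$ are independent.

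**Assumption 7.** The limiting information matrix $\mathcal I$, defined in Section 3, exists and is positive definite.

Assumptions 1–5 follow from those of Lee (2022), with or without row normalization of the weights. So does Assumption 6(i), as Appendix 8 shows.

The remaining conditions spell out conventions that the source leaves tacit. It defines $\mathcal I$ as a limit and inverts it. It also treats the fixed effects and initial values as it treats the bounded regressors, since its law of large numbers must be applied to them. Assumption 6(iii) covers bounded fixed initial values, iid normal ones, and a stable process started in the infinite past.

Put $N=nT$, $\eta=(\lambda,\gamma,\rho)'$ and $\psi=(\delta',\eta')'$. Throughout,
$$\psi_0=h/\sqrt N,\qquad h=(\zeta',\nu')',\tag{3}$$
where $h$ and $(\beta_0,\kappa_0,\Gamma_0,\Sigma_0,\sigma_0^2)$ are fixed. The hypothesis $H_0^\delta$ is $\zeta=0$, and $H_0^\eta$ is $\nu=0$. General $\zeta$ and $\nu$ give the local alternatives $H_a^\delta$ and $H_a^\eta$.

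## 3. ML estimation

I write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants free of $n$ and $T$.

Stack the periods to form $Y$, $Z$, $\varepsilon$ and $\xi$. Let $X$, $K$ and $D$ be the stacks of
$$X_{1nt},\qquad[Z_{n,t-1},X_{2nt}],\qquad[W_{nt}Y_{nt},\,Y_{n,t-1},\,W_{n,t-1}Y_{n,t-1}].$$
Put $U=[\varepsilon,D]$ and $\Phi=(\kappa',\Gamma')'$. Let $J_n=I_n-1_n1_n'/n$ and $J=J_T\otimes J_n$. Then
$$Y=U\psi_0+X\beta_0+f+\xi,\qquad JZ=JK\Phi_0+J\varepsilon,\tag{4}$$
where $f$ collects the fixed effects of (1), so that $Jf=0$.

Let $W_1=\operatorname{diag}(W_{n1},\dots,W_{nT})$. Let $W_2$ have $I_n$ on its first block subdiagonal and zeros elsewhere, and let $W_3=W_2W_1$. The columns of $D$ are $D_j=W_jY+b_j$. Here $b_1=0$, while $b_2$ and $b_3$ vanish except for their first blocks, $Y_{n0}$ and $W_{n0}Y_{n0}$. Define
$$W(\eta)=\lambda W_1+\gamma W_2+\rho W_3,\qquad S(\eta)=I_N-W(\eta),\qquad G_j(\eta)=W_jS(\eta)^{-1}.$$

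Write $\theta=(\psi',\omega')'$ and $\omega=(\beta',\phi',\alpha',\sigma^2)'$, where $\phi=\operatorname{vec}\Phi$ and $\alpha$ lists the distinct entries of $\Sigma$. Up to a constant, the concentrated log-likelihood is
$$\ell(\theta)=\ln|\det S(\eta)|-\frac N2\ln(\sigma^2\det\Sigma)-\frac12\operatorname{tr}\big(\Sigma^{-1}\varepsilon(\Phi)'\varepsilon(\Phi)\big)-\frac{|e|^2}{2\sigma^2},$$
with $\varepsilon(\Phi)=J(Z-K\Phi)$ and $e=J(Y-D\eta-X\beta)-\varepsilon(\Phi)\delta$. Set
$$\mathcal I(\theta)=-\frac1N\frac{\partial^2\ell(\theta)}{\partial\theta\,\partial\theta'},\qquad\mathcal I=\lim E\,\mathcal I(\theta_0),\qquad\Omega=\mathcal I_{\psi\psi}-\mathcal I_{\psi\omega}\mathcal I_{\omega\omega}^{-1}\mathcal I_{\omega\psi}.$$

Let $\vartheta=(\psi',\beta')'$ and $H=[\varepsilon(\Phi),JD,JX]$. Differentiation gives the following blocks of $N\mathcal I(\theta)$:
$$
\begin{aligned}
\vartheta\vartheta&:\ H'H/\sigma^2+\operatorname{diag}\big(0,[\operatorname{tr}G_j(\eta)G_l(\eta)]_{j,l},0\big),&\quad\vartheta\sigma^2&:\ H'e/\sigma^4,\\
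\vartheta\Phi_{ab}&:\ (\iota_bK_a'e-\delta_bH'K_a)/\sigma^2,&\sigma^2\Phi_{ab}&:\ -\delta_bK_a'e/\sigma^4,\\
\phi\phi&:\ (\Sigma^{-1}+\delta\delta'/\sigma^2)\otimes K'JK,&\sigma^2\sigma^2&:\ |e|^2/\sigma^6-N/(2\sigma^4).
\end{aligned}\tag{5}
$$
Here $K_a$ is column $a$ of $K$, and $\iota_b$ is the $b$th coordinate vector. The $\vartheta\alpha$ and $\sigma^2\alpha$ blocks vanish, and the $\phi\alpha$ block is linear in $K'\varepsilon(\Phi)$.

The restricted ML estimator $\tilde\theta=(0',\tilde\omega')'$ comes from regressing $JY$ on $JX$ and $JZ$ on $JK$. Call the residuals $\tilde\xi$ and $\tilde\varepsilon$, so that $\tilde\sigma^2=|\tilde\xi|^2/N$ and $\tilde\Sigma=\tilde\varepsilon'\tilde\varepsilon/N$. With the nonrandom projection $M=J-JX(X'JX)^{-1}X'J$, equation (4) gives the exact identity
$$\tilde\xi=MY=M\xi+MUh/\sqrt N.\tag{6}$$
This identity takes the place of the Taylor expansions.

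Finally, let $\Lambda$ be the $(p+3)\times(p+3)$ matrix with $\operatorname{tr}(W_1^2)/N$ in position $\lambda\lambda$ and zeros elsewhere. Put
$$\tilde U=[\tilde\varepsilon,D],\qquad s^2=\frac{|\tilde\xi|^2}{(n-1)(T-1)},\qquad\Omega_N=\frac{\tilde U'M\tilde U}{N\sigma_0^2}+\Lambda.$$
Let $\mathcal F$ be the $\sigma$-field generated by $(Y_{n0},Z_{n0},\varepsilon)$. The weights, $K$ and $\tilde\varepsilon$ are $\mathcal F$-measurable, while $\xi\sim\mathcal N(0,\sigma_0^2I_N)$ is independent of $\mathcal F$. Assumptions 1–7 and (3) are in force from now on.

**Proposition 1 (CLT).** Let the vector $a$ and the $N\times N$ matrix $B$ be $\mathcal F$-measurable, with $\|B\|\le C$. Suppose that
$$v_N:=N^{-1}\big\{\sigma_0^2E(|a+B\xi|^2\mid\mathcal F)+\sigma_0^4\operatorname{tr}B^2\big\}$$
converges in probability to a constant $v$. Then
$$N^{-1/2}\{\xi'(a+B\xi)-\sigma_0^2\operatorname{tr}B\}\xrightarrow{d}\mathcal N(0,v).$$

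**Proof.** See Appendix 2.

**Proposition 2 (LLN).** For any columns $u,v$ of $[U,X,K]$, we have $u'Jv-E\,u'Jv=o_p(N)$. Also $\Lambda-E\Lambda=o_p(1)$.

**Proof.** See Appendix 3.

**Corollary 1.** The matrix $K'JK/N$ has a positive definite probability limit, $\tilde\omega\xrightarrow{p}\omega_0$, $s^2-\sigma_0^2=O_p(N^{-1/2})$, and $E|\Omega_N-\Omega|\to0$.

**Proof.** See Appendix 4.

## 4. The Robust Rao's Score Tests

Since $\operatorname{tr}W_j=0$, the score for $\psi$ at $\tilde\theta$, divided by $N$, is
$$L_\psi=\tilde U'\tilde\xi/(N\tilde\sigma^2).$$
The bias vector $\Delta_L$ of Lee (2022, equation (7)), evaluated at $\tilde\theta$, has $\Delta_\delta=0$, $\Delta_\beta=0$, $\Delta_\Gamma=0$ and
$$
\begin{aligned}
\Delta_\eta&=(\operatorname{tr}JW_1,\operatorname{tr}JW_2,\operatorname{tr}JW_3)',&\quad\Delta_{\sigma^2}&=-\frac{n+T-1}{2\tilde\sigma^2},\\
\Delta_\kappa&=-\frac{n-1}T\operatorname{vec}\Big(\sum_{t=1}^{T-1}\sum_{m=1}^{T-t}(\tilde\kappa')^{m-1}\tilde\Sigma^{-1}\Big),&\Delta_\alpha&=-\frac{n+T-1}2\,\frac{\partial\ln\det\Sigma}{\partial\alpha}\Big|_{\tilde\alpha}.
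\end{aligned}\tag{7}
$$

**Remark 1.** Where Lee later splits $\Delta_L$ into two parts, its $\gamma$ and $\rho$ entries are printed with the opposite sign. I follow the original definition, under which these entries are the means of the corresponding scores.

Write $\tilde{\mathcal I}=\mathcal I(\tilde\theta)$. The bias-corrected score and its estimated variance are
$$C_\psi=\begin{pmatrix}C_\delta\\C_\eta\end{pmatrix}=L_\psi-\frac1N\big(\Delta_\psi-\tilde{\mathcal I}_{\psi\omega}\tilde{\mathcal I}_{\omega\omega}^{-1}\Delta_\omega\big),\qquad\tilde\Omega=\tilde{\mathcal I}_{\psi\psi}-\tilde{\mathcal I}_{\psi\omega}\tilde{\mathcal I}_{\omega\omega}^{-1}\tilde{\mathcal I}_{\omega\psi}.$$
With $C_\delta^*=C_\delta-\tilde\Omega_{\delta\eta}\tilde\Omega_{\eta\eta}^{-1}C_\eta$, the standard and robust statistics are
$$RS_\delta=NC_\delta'\tilde\Omega_{\delta\delta}^{-1}C_\delta,\qquad RS_\delta^*=NC_\delta^{*\prime}\big(\tilde\Omega_{\delta\delta}-\tilde\Omega_{\delta\eta}\tilde\Omega_{\eta\eta}^{-1}\tilde\Omega_{\eta\delta}\big)^{-1}C_\delta^*.$$
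In Lee's notation, $\Omega_{\delta\delta}$, $\Omega_{\delta\eta}$ and $\Omega_{\eta\eta}$ are $I_{\delta\cdot\omega}$, $I_{\delta\eta\cdot\omega}$ and $I_{\eta\cdot\omega}$. Both statistics are governed by one vector.

**Proposition 3.** $A_N:=N^{-1/2}\big(\tilde U'\tilde\xi/s^2-\Delta_\psi\big)\xrightarrow{d}\mathcal N(\Omega h,\Omega)$.

**Proof.** See Appendix 5.

**Proposition 4 (main theorem).** Under Assumptions 1–7, the following limits hold.

1. Under $H_a^\delta$ and $H_a^\eta$, $RS_\delta\xrightarrow{d}\chi_p^2(\varphi_1)$, where
$$\varphi_1=\zeta'\Omega_{\delta\delta}\zeta+2\zeta'\Omega_{\delta\eta}\nu+\nu'\Omega_{\eta\delta}\Omega_{\delta\delta}^{-1}\Omega_{\delta\eta}\nu.$$
2. Under $H_0^\delta$ and either $H_0^\eta$ or $H_a^\eta$, $RS_\delta^*\xrightarrow{d}\chi_p^2(0)$.
3. Under $H_a^\delta$ and either $H_0^\eta$ or $H_a^\eta$, $RS_\delta^*\xrightarrow{d}\chi_p^2(\varphi_2)$, where
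$$\varphi_2=\zeta'\big(\Omega_{\delta\delta}-\Omega_{\delta\eta}\Omega_{\eta\eta}^{-1}\Omega_{\eta\delta}\big)\zeta.$$

**Proof.** See Appendix 6.

This is Proposition 4 of Lee (2022), without the requirement $n/T\to k<\infty$ and without the Lipschitz condition on the weights.

## 5. The Test Statistics

For computation, Section 5 of Lee (2022) simplifies $\tilde{\mathcal I}$. It sets the $\delta\gamma$, $\delta\rho$, $\delta\beta$, $\delta\phi$ and $\psi\sigma^2$ blocks to zero and changes the $\sigma^2\sigma^2$ entry slightly. The main effect is to put $\tilde\sigma^2$ in place of $s^2$ in $A_N$, so the same proof covers this version.

**Corollary 2.** Proposition 4 holds for the statistics computed from the simplified matrix if $n/T^3\to0$ and $T/n^3\to0$. In particular it holds when $n/T\to k\in(0,\infty)$, the regime selected in Remark 1 of Lee (2022).

**Proof.** See Appendix 7.

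## 6. Conclusion

Near the joint null, the SDPD model is a small perturbation of a Gaussian fixed-effects regression, and this suffices to derive the limits of both RS tests. The proof uses normal errors and local parameter values, both of which are hypotheses of Lee's theorem. It does not replace the estimation theory of Qu, Lee, and Yu (2017) at fixed nonzero values of $\psi_0$.

## Reference

Anselin, L. (1988). *Spatial Econometrics: Methods and Models*. Kluwer, Dordrecht.

Bera, A. K., Doğan, O., Taşpınar, S. (2018). Simple tests for endogeneity of spatial weights matrices. *Regional Science and Urban Economics*, 69: 130–142.

Bera, A. K., Doğan, O., Taşpınar, S., Leiluo, Y. (2019). Robust LM tests for spatial dynamic panel data models. *Regional Science and Urban Economics*, 76: 47–66.

Bera, A. K., Yoon, M. J. (1993). Specification testing with locally misspecified alternatives. *Econometric Theory*, 9(4): 649–658.

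Cheng, W., Lee, L.-F. (2017). Testing endogeneity of spatial and social networks. *Regional Science and Urban Economics*, 64: 81–97.

Davidson, R., MacKinnon, J. G. (1987). Implicit alternatives and the local power of test statistics. *Econometrica*, 55(6): 1305–1329.

Hausman, J. A. (1978). Specification tests in econometrics. *Econometrica*, 46(6): 1251–1271.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3): 293–325.

Jenish, N., Prucha, I. R. (2012). On spatial processes and asymptotic inference under near-epoch dependence. *Journal of Econometrics*, 170(1): 178–190.

Jiang, W., Wang, Y., Wu, Z., Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kelejian, H. H., Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, 104(2): 219–257.

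Lee, J. (2022). Testing endogeneity of spatial weights matrices in spatial dynamic panel data models. arXiv:2209.05563.

Lee, L.-F., Yu, J. (2010). Estimation of spatial autoregressive panel data models with fixed effects. *Journal of Econometrics*, 154(2): 165–185.

Qu, X., Lee, L.-F. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. *Journal of Econometrics*, 184(2): 209–232.

Qu, X., Lee, L.-F., Yu, J. (2017). QML estimation of spatial dynamic panel data models with endogenous time varying spatial weights matrices. *Journal of Econometrics*, 197(2): 173–201.

Saikkonen, P. (1989). Asymptotic relative efficiency of the classical test statistics under misspecification. *Journal of Econometrics*, 42(3): 351–369.

## Appendix

### 1. Elementary bounds

**Norms.** By Assumption 1, a ball of fixed radius contains boundedly many units. Hence $W_{nt}$ has bounded absolute column sums as well as row sums, and $\|W_j\|\le C$. Write $S=S(\eta_0)$ and $G_j=G_j(\eta_0)$. For large $N$ we have $\|S^{-1}\|\le2$, and $G_jS=W_j$ gives
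$$G_j=W_j+G_jW(\nu)/\sqrt N.\tag{8}$$

**Traces.** The $W_j$ have zero diagonals. They are block lower triangular, strictly so for $j=2,3$. Thus $[\operatorname{tr}W_jW_l]_{j,l}$ is the $\eta\eta$ block of $N\Lambda$.

The projections $I_N-J$ and $J-M$ have ranks $n+T-1=o(N)$ and $k_1$. The inequality $|\operatorname{tr}A|\le\operatorname{rank}(A)\|A\|$ and (8) therefore give, with nonrandom error bounds,
$$
\begin{gathered}
\operatorname{tr}JW_j=O(n+T),\qquad\operatorname{tr}JG_j=o(N),\qquad\operatorname{tr}MW_j=\operatorname{tr}JW_j+O(1),\\
\operatorname{tr}G_jG_l,\quad\operatorname{tr}MG_jW_l,\quad\operatorname{tr}MG_jMG_l\quad\text{all equal}\quad\operatorname{tr}W_jW_l+o(N).
\end{gathered}\tag{9}
$$

**Moments.** Let $Y^\circ=X\beta_0+f+\xi$. The entries of $Y^\circ$ have bounded fourth moments. So do those of $K$, by iterating (2) and using $\sum_m\|\kappa_0^m\|<\infty$. Solving (4) gives
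$$Y=S^{-1}(Y^\circ+\varepsilon\delta_0+\gamma_0b_2+\rho_0b_3).$$
Consequently
$$E|U|^4+E|K|^4=O(N^2),\qquad D_j-G_j\xi\ \text{ is $\mathcal F$-measurable}.\tag{10}$$

### 2. Proposition 1 proof

Condition on $\mathcal F$, and expand $\xi/\sigma_0$ in an orthonormal eigenbasis of $(B+B')/2$. The variable in question becomes
$$\sum_{i=1}^N\{c_ig_i+\mu_i(g_i^2-1)\},$$
where the $g_i$ are independent standard normal variables, $\max_i|\mu_i|\le C/\sqrt N$, and
$$\sum_i(c_i^2+2\mu_i^2)=N^{-1}\{\sigma_0^2|a|^2+\sigma_0^4\operatorname{tr}B'B+\sigma_0^4\operatorname{tr}B^2\}=v_N.$$
At a fixed argument $x$, the log characteristic function of one summand is
$$-\mathrm ix\mu-\frac12\ln(1-2\mathrm ix\mu)-\frac{x^2c^2}{2(1-2\mathrm ix\mu)}=-\frac{x^2}2(c^2+2\mu^2)\{1+O(|\mu|)\}.$$
The conditional characteristic function of the sum is therefore $\exp\{-\tfrac12x^2v_N(1+O(N^{-1/2}))\}$. This tends to $e^{-x^2v/2}$ in probability. Its modulus is at most one, so its expectation has the same limit. ∎

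### 3. Proposition 2 proof

By (4), $D_j-W_jY^\circ=W_jUh/\sqrt N+b_j$. By (10), its expected squared norm is $O(n)=o(N)$. By Cauchy–Schwarz, replacing each $D_j$ by $W_jY^\circ$ changes $u'Jv$ by $o(N)$ in mean absolute value. Make this replacement.

Call $(z_{i0},(\epsilon_{it},\xi_{it})_{1\le t\le T})$ the history of unit $i$. The $n$ histories are independent. Let $u_i,v_i\in\mathbb R^T$ be the parts of $u,v$ that belong to unit $i$. They depend only on histories within distance $r$ of $i$, and their entries have bounded fourth moments. Now
$$\frac{u'Jv}N=\frac1{n^2}\sum_{i,j}g_{ij},\qquad g_{ij}=\frac{u_i'J_T(v_i-v_j)}T,\qquad Eg_{ij}^2\le C.$$
The quantity $\operatorname{tr}(W_1^2)/N$ has the same form, with the bounded variables $g_{ij}=T^{-1}\sum_t(W_{nt}^2)_{ii}$.

In both cases $g_{ij}$ depends only on histories within distance $2r$ of $i$ or $j$. So $g_{ij}$ and $g_{kl}$ are independent unless one of $k,l$ lies within $4r$ of one of $i,j$. There are $O(n^3)$ such quadruples, and each covariance is bounded. The average thus has variance $O(1/n)$. ∎

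### 4. Corollary 1 proof

**The information matrix.** Evaluate (5) at $\theta_0$, where $e=J\xi$ and $H=J[U,X]$. We have $EK'e=0$. By (9) and (10), each entry of $EH'e$ is zero or $\sigma_0^2E\operatorname{tr}JG_j=o(N)$. The terms containing $\delta_0$ have expectation $O(\sqrt N)$. Hence $\mathcal I$ is block diagonal between $\vartheta$ and $(\phi,\alpha,\sigma^2)$.

Proposition 2 and (9) now give
$$\Sigma_0^{-1}\otimes\frac{K'JK}N\xrightarrow{p}\mathcal I_{\phi\phi},\qquad\frac{[U,X]'J[U,X]}{N\sigma_0^2}+\operatorname{diag}(\Lambda,0)\xrightarrow{p}\mathcal I_{\vartheta\vartheta}.$$
Both limits are positive definite. The replacement made in Appendix 3 shows that they do not depend on $h$. Taking the Schur complement of the $\beta\beta$ block yields
$$U'MU/(N\sigma_0^2)+\Lambda\xrightarrow{p}\Omega.\tag{11}$$

**The regression for $Z$.** Let $u$ be a column of $[K,X,D_2,D_3]$. Then $u_{it}$ is independent of $\epsilon_{it}$, so $E\varepsilon'u=0$. Since $E|(I_N-J)\varepsilon|^2=O(n+T)$, Cauchy–Schwarz gives $E\varepsilon'Ju=o(N)$. By Proposition 2,
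$$\varepsilon'Ju=o_p(N).\tag{12}$$
Thus $\tilde\Phi-\Phi_0=(K'JK)^{-1}K'J\varepsilon=o_p(1)$, and
$$|\tilde\varepsilon-J\varepsilon|=|JK(\tilde\Phi-\Phi_0)|=o_p(\sqrt N).\tag{13}$$
It follows that $\tilde\Sigma=\varepsilon'J\varepsilon/N+o_p(1)\xrightarrow{p}\Sigma_0$.

Since $M=MJ$, (11) and (13) give $\Omega_N\xrightarrow{p}\Omega$. As $\tilde\varepsilon$ is an orthogonal projection of $\varepsilon$, (10) gives $E|\Omega_N|^2\le C$. The convergence therefore holds in mean.

**The regression for $Y$.** By (6), $|\tilde\xi|=|M\xi|+O_p(1)$. The variable $|M\xi|^2/\sigma_0^2$ is chi-square with $(n-1)(T-1)-k_1$ degrees of freedom. Hence $s^2=\sigma_0^2+O_p(N^{-1/2})$ and $\tilde\sigma^2\xrightarrow{p}\sigma_0^2$. Finally, $\tilde\beta-\beta_0=(X'JX)^{-1}X'J(\xi+Uh/\sqrt N)=O_p(N^{-1/2})$. ∎

### 5. Proposition 3 proof

Fix $\tau\in\mathbb R^{p+3}$. By (10), $M\tilde U\tau=a+B\xi$, where $a$ is $\mathcal F$-measurable and $B=\sum_{j=1}^3\tau_{p+j}MG_j$. By (8) and (9),
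$$\operatorname{tr}B=\tau'\Delta_\psi+\sqrt N\,\tau'\Lambda h+o(\sqrt N),\qquad\operatorname{tr}B^2=N\tau'\Lambda\tau+o(N).$$
So the variance in Proposition 1 is $v_N=\sigma_0^4\,\tau'E(\Omega_N\mid\mathcal F)\tau+o(1)$. By Corollary 1 it converges in mean to $\sigma_0^4\tau'\Omega\tau$. Hence
$$q_N:=N^{-1/2}\big(\xi'M\tilde U\tau/\sigma_0^2-\operatorname{tr}B\big)\xrightarrow{d}\mathcal N(0,\tau'\Omega\tau).$$

The identity (6) gives
$$\frac{\tau'}{\sqrt N}\Big(\frac{\tilde U'\tilde\xi}{\sigma_0^2}-\Delta_\psi\Big)=q_N+\tau'\Big(\frac{\tilde U'MU}{N\sigma_0^2}+\Lambda\Big)h+o(1).$$
By (11) and (13), the right side is $q_N+\tau'\Omega h+o_p(1)$. The Cramér–Wold device proves the claim with $\sigma_0^2$ in place of $s^2$.

Since $\Delta_\psi=O(n+T)$ and $\sqrt N\le n+T$, this also shows that
$$\tilde U'\tilde\xi=O_p(n+T).\tag{14}$$
By Corollary 1, replacing $\sigma_0^2$ by $s^2$ changes the vector by $O_p((n+T)/N)=o_p(1)$. ∎

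### 6. Proposition 4 proof

Evaluate (5) at $\tilde\theta$. There $\psi=0$, $X'\tilde\xi=0$ and $K'\tilde\varepsilon=0$. So $\tilde{\mathcal I}_{\omega\omega}$ is block diagonal in $\beta,\phi,\alpha,\sigma^2$, and the four blocks contribute separately to $C_\psi$ and $\tilde\Omega$.

- The $\alpha$ block contributes nothing, because $\tilde{\mathcal I}_{\psi\alpha}=0$.
- The $\beta$ block contributes nothing to $C_\psi$, because $\Delta_\beta=0$. In $\tilde\Omega$ it turns $\tilde U'J\tilde U$ into $\tilde U'M\tilde U$.
- For $\sigma^2$ we have $\tilde{\mathcal I}_{\psi\sigma^2}=L_\psi/\tilde\sigma^2$ and $\tilde{\mathcal I}_{\sigma^2\sigma^2}=1/(2\tilde\sigma^4)$. The contribution to $\tilde\Omega$ is $-2L_\psi L_\psi'$, which is $o_p(1)$ by (14). The contribution to $C_\psi$ is $-(n+T-1)L_\psi/N$, and
$$L_\psi-\frac{n+T-1}NL_\psi=\frac{(n-1)(T-1)}NL_\psi=\frac{\tilde U'\tilde\xi}{Ns^2}.$$
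- The nonzero entries of $\tilde{\mathcal I}_{\psi\phi}$ are entries of $K'\tilde\xi/(N\tilde\sigma^2)$. They are $O_p(N^{-1/2})$ by (6), (10) and $E|K'M\xi|^2=\sigma_0^2E|MK|^2=O(N)$. Corollary 1 gives $\tilde{\mathcal I}_{\phi\phi}^{-1}=O_p(1)$. It also gives $\Delta_\phi=O_p(n)$, since $\sum_m\|\kappa^m\|$ is bounded near $\kappa_0$. So the $\phi$ block contributes $O_p(1/T)$ to $\sqrt NC_\psi$ and $O_p(1/N)$ to $\tilde\Omega$.

Altogether,
$$\sqrt NC_\psi=A_N+o_p(1),\qquad\tilde\Omega=\frac{\tilde U'M\tilde U}{N\tilde\sigma^2}+\Lambda+o_p(1)\xrightarrow{p}\Omega.$$

Recall that $x'V^{-1}x\sim\chi_p^2(\mu'V^{-1}\mu)$ when $x\sim\mathcal N(\mu,V)$ in $\mathbb R^p$. By Proposition 3,
$$\sqrt NC_\delta\xrightarrow{d}\mathcal N(\Omega_{\delta\delta}\zeta+\Omega_{\delta\eta}\nu,\ \Omega_{\delta\delta}),$$
and Slutsky's theorem gives part 1.

Next put $P=[I_p,\,-\Omega_{\delta\eta}\Omega_{\eta\eta}^{-1}]$ and $\Omega^*=\Omega_{\delta\delta}-\Omega_{\delta\eta}\Omega_{\eta\eta}^{-1}\Omega_{\eta\delta}$. Then $P\Omega=[\Omega^*,0]$, so for every $\nu$,
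$$\sqrt NC_\delta^*=PA_N+o_p(1)\xrightarrow{d}\mathcal N(\Omega^*\zeta,\ \Omega^*).$$
This gives part 3, and $\zeta=0$ gives part 2. ∎

### 7. Corollary 2 proof

In the simplified matrix, $\beta$ is the only part of $\omega$ linked to $\psi$, and $\Delta_\beta=0$. Hence $C_\psi=L_\psi-\Delta_\psi/N$. By (14),
$$\sqrt NC_\psi-A_N=\frac{n+T-1}{\sqrt N}L_\psi=O_p\Big(\frac{(n+T)^2}{N^{3/2}}\Big)=O_p\Big(\sqrt{n/T^3}+\sqrt{T/n^3}\Big)=o_p(1).$$
The entries deleted from $\tilde{\mathcal I}_{\vartheta\vartheta}$ are $o_p(1)$ by (12) and (13), so $\tilde\Omega\xrightarrow{p}\Omega$ still holds. The last two paragraphs of Appendix 6 apply unchanged. ∎

### 8. Assumption 6(i) follows from the assumptions of Lee (2022)

Let $Z_{-1}$ be the stack of the $Z_{n,t-1}$. Assumption 4 of that paper implies $E|JZ_{-1}|^2=O(N)$. Suppose that $\kappa_0w=\mu w$ for a nonzero complex vector $w$ and some $|\mu|\ge1$, and put $x=Z_{-1}w$.

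Each series $(x_{it})_t$ is an autoregression with root $\mu$. For $i\ne j$, the innovations entering between dates $s$ and $t$ therefore give $E|x_{it}-x_{is}-x_{jt}+x_{js}|^2\ge c|t-s|$ for some $c>0$. Since
$$|Jx|^2=\frac1{4N}\sum_{i,j,s,t}|x_{it}-x_{is}-x_{jt}+x_{js}|^2,$$
the ratio $E|Jx|^2/N$ grows at least in proportion to $T$, a contradiction. ∎
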